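# Flat minima are sample-optimal for matrix completion under popularity bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for flat minima of overparameterized matrix factorization usually rest on showing that flat minima are close to minima of least norm. We ask whether flatness can do better than small norm, and show that in matrix completion it does. Consider an incoherent matrix of fixed rank, subject to a mild nondegeneracy condition, whose rows and columns are sampled with arbitrary unknown frequencies. We prove that the minimizers of the Hessian trace recover it exactly from $1+o(1)$ times the number of samples needed to make it identifiable. For rank-one matrices with entries of comparable size, recovery occurs at the very sample that first covers every row and column. Minima of least norm behave differently. Under power-law sampling they need polynomially more samples. Even under uniform sampling, for generic factors of rank at least two, flat minima need $d\log d+\Theta(d\log^{1/2}d)$ samples, whereas minima of least norm need $d\log d+\Omega(d\log^{2/3}d)$.

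## 1 Introduction

An overparameterized model fits its training data in many ways. Two common rules for choosing among the fits are to prefer **small norm** and to prefer a **flat landscape**. Ding, Drusvyatskiy, Fazel, and Harchaoui [7] analyzed the second rule in low-rank matrix recovery. They showed that minimizing the trace of the Hessian amounts to minimizing a rescaled nuclear norm $\|D_1XD_2\|_*$, where $D_1$ and $D_2$ depend on the measurements. In the standard random models these matrices are close to multiples of the identity, and flat minima inherit guarantees from nuclear norm minimization. Later work on deep factorizations [9] and on label noise [16] also proceeds by comparison with the nuclear norm.

In these arguments the rescaling is an error term. They can therefore show at most that flatness is as good as small norm. Our first question is:

> *Can flat minima recover a matrix from fewer samples than minima of least norm?*

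Matrix completion is the natural place to look. There, $D_1^2$ and $D_2^2$ record how often each row and column was sampled, and in applications these counts vary over orders of magnitude. There is also an absolute benchmark: a row with too few observations cannot be recovered even if the rank is known. This suggests a sharper question:

> *How many samples do flat minima need beyond those that make the matrix identifiable?*

### 1.1 Problem setting: matrix completion with nonuniform sampling

Let $M\in\mathbb R^{d_1\times d_2}$ have rank $r$. Positions $(i_1,j_1),(i_2,j_2),\dots$ are drawn independently from a distribution $P$, so repetitions are possible. After $m$ samples, the training loss of width $k\ge r$ is
$$
f(L,R)=\sum_{l=1}^m\big(\langle L_{i_l},R_{j_l}\rangle-M_{i_lj_l}\big)^2,\qquad L\in\mathbb R^{d_1\times k},\ R\in\mathbb R^{d_2\times k},
$$
where $L_i$ and $R_j$ denote rows. Following [7], we distinguish two kinds of zeros of $f$.

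- A zero is **norm-minimal** if it minimizes $\|L\|_F^2+\|R\|_F^2$ among all zeros.
- A zero is **flat** if it minimizes the scaled trace $\operatorname{str}(D^2f)$ among all zeros. The scaled trace is the trace of the $L$-block of the Hessian divided by $d_1$, plus the trace of the $R$-block divided by $d_2$.

Flat solutions *recover* $M$ if every flat solution satisfies $LR^\top=M$. Let $m_{\rm flat}$ be the least $m$ such that they recover $M$ at every sample size $m'\ge m$. Define $m_{\rm norm}$ in the same way for norm-minimal solutions.

We view the samples as edges of a bipartite multigraph on $V=V_1\sqcup V_2$, the set of rows and columns. Put $n=d_1+d_2$, and let $N(i)$ be the set of neighbors of a vertex $i$. Let $\pi_i>0$ be the marginal probability of $i$ under $P$.

Call $\nu\in\mathbb R^V$ a *weighting* if it is positive and sums to one on each side. A *$\nu$-frame* of $M$ is a family of vectors $x_i\in\mathbb R^r$, $i\in V$, such that
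$$
M_{ij}=x_i^\top\Sigma x_j\quad\text{and}\quad\sum_{i\in V_1}\nu_ix_ix_i^\top=\sum_{j\in V_2}\nu_jx_jx_j^\top=I
$$
for a positive diagonal matrix $\Sigma$. A singular value decomposition of $(\sqrt{\nu_i\nu_j}\,M_{ij})$ provides one. Unless stated otherwise, $(x_i)$ is a $\pi$-frame.

Our benchmark is the *spanning time*
$$
m_\star=\min\big\{m:\ \{x_j\}_{j\in N(i)}\text{ spans }\mathbb R^r\text{ for every }i\in V\big\}.
$$
Before $m_\star$, the matrix is not identifiable. Indeed, suppose $w\neq0$ is orthogonal to $x_j$ for all $j\in N(i)$. Adding any multiple of $(\langle w,x_j\rangle)_j$ to the row or column $i$ changes $M$, preserves the data, and keeps the rank at most $r$.

We consider sequences of problems with $n\to\infty$, fixed rank $r$, and arbitrary widths $k\geq r$. The assumptions involve a fixed constant $K\ge1$.

- **(A1) Sampling.** $K^{-1}\le P_{ij}/(\pi_i\pi_j)\le K$ for all positions.
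- **(A2) Incoherence.** $\|x_i\|\le K$ for all $i\in V$.
- **(A3) Nondegeneracy.** $\lim_{\delta\downarrow0}\limsup_n p_n(\delta)=0$. Here $p_n(\delta)$ is the larger, over the two sides, of the probability that $0<|\det(x_{j_1},\dots,x_{j_r})|\le\delta$, with $j_1,\dots,j_r$ drawn independently from $\pi$ on that side.

Assumption (A1) allows every product distribution and places no restriction on the marginals or on the aspect ratio. For uniform $\pi$, (A2) is the usual incoherence condition with $\mu r\le K^2$. Assumption (A3) permits exact linear dependences and only asks that near-dependences be rare.

For example, (A2) and (A3) hold for every $\pi$ if $r=1$ and $1\le|M_{ij}|\le2$. They hold for block-constant matrices with a fixed pattern whose row and column classes have mass bounded below. For the uniform and power-law marginals considered below, they hold almost surely when the rows of the two factors of $M$ are independent and uniform on a sphere.

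### 1.2 Main results and outline of the paper

Section 2 recalls that flat solutions minimize a nuclear norm weighted by the vertex degrees. Section 3 proves a deterministic recovery theorem for this norm. It requires a normalized spectral gap and well-conditioned neighborhoods, but no regularity of the degrees. Section 4 shows that the spectral gap is present, for arbitrary marginals, by the time every vertex has been sampled. Section 5 combines these into our main result.

**Theorem 1.1 (Sample optimality, informal).** *Under (A1)–(A3), with high probability $m_{\rm flat}\le(1+o(1))\,m_\star$. For rank-one matrices with entries of comparable size, $m_{\rm flat}=m_\star$ with high probability.*

Thus flat solutions, which are told neither the rank nor the sampling distribution, lose nothing to first order.

For comparison, [7, Theorem 5.1] gives approximate recovery from order $d^{3/2}\log^{1/2}d$ uniformly sampled entries of a $d\times d$ matrix. For the unweighted nuclear norm under uniform sampling, the line of work begun in [4] has recently reached the optimal order $\mu rd\log d$ [10, 15]. Those bounds allow $\mu$ and $r$ to grow, but they hold up to a constant factor.

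The weighted nuclear norm was proposed for nonuniform sampling by Salakhutdinov and Srebro [14], and approximate recovery guarantees appear in [8, 13]. The closest exact recovery result is due to Chen, Bhojanapalli, Sanghavi, and Ward [5, Theorem 7], who also quantify the advantage of weighting. Their weights are fixed before sampling, and their sampling condition carries a factor $C\log^2n$. The weights of flat solutions depend on the sample, and near $m_\star$ they need not be within a constant factor of the true marginals. Theorem 1.1 is similar in spirit to hitting-time theorems for generic rigidity [12], but it concerns the solution of a convex program.

Section 6 answers the first question.

**Theorem 1.2 (Flatness beats small norm, informal).** *Let $d_1=d_2=d$ and $k\ge2r$.*

1. *Suppose $\pi_i\propto i^{-\sigma}$ with $\sigma>1$, and $d^\sigma\log d\ll m\ll d^{2\sigma-1}$. Then flat solutions recover $M$, while norm-minimal solutions have relative Frobenius error $1-o(1)$.*
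2. *Suppose sampling is uniform, $r\ge2$, and the factors are generic. Then*
$$
m_{\rm flat}-m_\star\asymp d\log^{1/2}d\qquad\text{and}\qquad m_{\rm norm}-m_\star\gtrsim d\log^{2/3}d .
$$

Foygel, Salakhutdinov, Shamir, and Srebro [8] suggested, on the basis of simulations and a transductive bound, that weighting by the empirical marginals may help even when the true marginals are known to be uniform. The second statement confirms this for exact recovery.

**Notation.** "With high probability" means with probability tending to one. Arrays indexed by $V_1\times V_2$ are extended symmetrically to $V\times V$, with value zero inside each side. We write $\nu(S)=\sum_{i\in S}\nu_i$, and similarly for arrays. The set of observed positions is $\Omega$, the number of samples at $(i,j)$ is $A_{ij}$, and $\deg_i=\sum_jA_{ij}$. An *interpolator* is a matrix that agrees with $M$ on $\Omega$. For a weighting $\nu$, we set
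$$
\|X\|_\nu=\big\|(\sqrt{\nu_i\nu_j}\,X_{ij})\big\|_*=\min_{LR^\top=X}\ \frac12\Big(\sum_{i\in V_1}\nu_i\|L_i\|^2+\sum_{j\in V_2}\nu_j\|R_j\|^2\Big).\tag{1.1}
$$
The minimum is attained at any width that is at least $\operatorname{rank}X$.

## 2 Flat solutions and the degree-weighted nuclear norm

The following lemma is the case of [7, Lemma 3.1 and Theorem 3.2] that we need.

**Lemma 2.1 (Scaled trace).** *Let $\nu_i=\deg_i/m$. If no vertex is isolated, the products $LR^\top$ of flat solutions are exactly the minimizers of $\|X\|_\nu$ among interpolators of rank at most $k$. If some vertex is isolated, flat solutions do not recover $M$.*

*Proof.* Differentiating twice in each coordinate gives
$$
\operatorname{str}(D^2f)=\frac{2m}{d_2}\sum_{i\in V_1}\nu_i\|L_i\|^2+\frac{2m}{d_1}\sum_{j\in V_2}\nu_j\|R_j\|^2 .
$$
Rescaling $L$ and $R$ by reciprocal constants equalizes the two coefficients, so (1.1) gives the first claim. The scaled trace is coercive in the vectors of non-isolated vertices, so flat solutions always exist. The vector of an isolated vertex can be changed freely, and since $M\ne0$ this gives the second claim. ∎

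Norm-minimal solutions correspond in the same way to the uniform weighting.

An idealized example shows why degrees are good weights. Let $M=uv^\top$ for sign vectors $u$ and $v$. Every zero of $f$ satisfies
$$
\sum_l\big(\|L_{i_l}\|^2+\|R_{j_l}\|^2\big)=2m+\sum_l\|u_{i_l}L_{i_l}-v_{j_l}R_{j_l}\|^2 .
$$
The last sum vanishes at a minimizer, so flat solutions recover $M$ on every connected graph. For general matrices there is a local obstruction, which we use in Section 6.

**Lemma 2.2 (Local obstruction).** *Let $\nu$ be a weighting and $(x_i)$ a $\nu$-frame. Suppose that a row $i$ and a vector $w$ satisfy*
$$
\sum_{j\in N(i)}\nu_j\langle x_j,w\rangle^2<\nu_i\langle x_i,w\rangle^2 .
$$
*Then some interpolator $X$ of rank at most $r+1$ has $\|X\|_\nu<\|M\|_\nu$.*

*Proof.* Scale $w$ so that $\langle x_i,w\rangle=1$. The factorization of $M$ that assigns the vector $\Sigma^{1/2}x_v$ to each vertex $v$ attains the minimum in (1.1). Append a zero coordinate to all these vectors. For $t>0$, replace the vectors of $i$ and of each $j\in N(i)$ by
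$$
\big(\Sigma^{1/2}x_i-t\Sigma^{-1/2}w,\ \sqrt t\big)\qquad\text{and}\qquad\big(\Sigma^{1/2}x_j,\ \sqrt t\,\langle x_j,w\rangle\big).
$$
No observed entry changes. The objective in (1.1) changes by
$$
\frac t2\Big(\sum_{j\in N(i)}\nu_j\langle x_j,w\rangle^2-\nu_i\Big)+O(t^2),
$$
which is negative for small $t$. ∎

## 3 Exact recovery on irregular expanders

This section is deterministic. Let $\nu$ be a weighting, and let $\omega$ be a nonnegative array supported on $\Omega$. Write $M_{ij}=x_i^\top\Sigma x_j$, where $x_i\in\mathbb R^r$ and $\Sigma$ is any invertible matrix. Define
$$
\lambda(\omega,\nu)=\left\|\left(\frac{\omega_{ij}-\nu_i\nu_j}{\sqrt{\nu_i\nu_j}}\right)_{i\in V_1,\,j\in V_2}\right\|_{\rm op},\qquad H_i=\frac1{\nu_i}\sum_j\omega_{ij}x_jx_j^\top .
$$

**Theorem 3.1 (Deterministic recovery).** *For every $K\ge1$ there is $c>0$ with the following property. Suppose that, for some $W\subseteq V$ and $\zeta\in(0,1]$:*

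- *(a) $\lambda(\omega,\nu)\le c$, and $\sum_j\omega_{ij}\le K\nu_i$ for all $i$;*
- *(b) $\|x_i\|\le K$ for all $i$, and $\sum_i\nu_ix_ix_i^\top\succeq I/K$ on each side;*
- *(c) $H_i\succeq I/K$ for $i\notin W$, and $H_i\succeq\zeta I$ for $i\in W$;*
- *(d) $\sum_{i\in W}\omega_{ij}$ is zero for $j\in W$ and at most $c\zeta\nu_j$ for $j\notin W$.*

*Then $M$ is the unique minimizer of $\|X\|_\nu$ among all interpolators.*

The exceptional set $W$ is empty in the proof of Theorem 1.1 and is needed only in Section 6.2. Bhojanapalli and Jain [1] proved a result of this type for regular graphs, with every $H_i$ close to the identity. Such closeness can fail near the spanning time, so it matters that (c) is only a lower bound.

Throughout the section, $C$ denotes constants depending only on $K$, and $c$ is sufficiently small. By (b), a change of basis on each side, with norm and inverse norm at most $C$, turns $(x_i)$ into a $\nu$-frame. We make this change, which alters the bounds in (b) and (c) by factors of at most $C$. By (c) and (d),
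$$
H_i':=\frac1{\nu_i}\sum_{j\notin W}\omega_{ij}x_jx_j^\top\succeq I/C\qquad\text{for }i\notin W.\tag{3.1}
$$
Every vertex therefore has a neighbor outside $W$, and on each side the vectors $x_j$ with $j\notin W$ span $\mathbb R^r$.

For scalar or matrix-valued functions on $V$, let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(\nu)$ and $L^2(\nu)$. Note that $\nu(V)=2$. Let $(\mathcal Tu)_i=\nu_i^{-1}\sum_j\omega_{ij}u_j$, and let $(\Pi u)_i$ be the $\nu$-average of $u$ over the side opposite to $i$. Condition (a) gives
$$
\|\mathcal T-\Pi\|_{2\to2}\le c,\qquad\|\mathcal T\|_{1\to1}\le K.\tag{3.2}
$$

The main step is an $L^1$ rigidity estimate. It says that a perturbation of the factors that is small on the observed entries cannot concentrate on a small set of vertices.

**Lemma 3.2 (Rigidity).** *Let $\alpha_i\in\mathbb R^r$ and $g_i\ge0$, $i\in V$, satisfy*
$$
|\langle\alpha_i,x_j\rangle+\langle x_i,\alpha_j\rangle|\le g_ig_j\ \text{ whenever }\omega_{ij}>0,\qquad\sum_{j\in V_2\setminus W}\nu_jx_j\alpha_j^\top=0.\tag{3.3}
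$$
*Put $s_i=\|\alpha_i\|\mathbf 1_{i\notin W}$. Then $\|\mathbf 1_Ss\|_1\le C\big(\sqrt{\nu(S)}+c\big)\|g\|_2^2$ for every $S\subseteq V$.*

*Proof.* Let $h_i=g_i(\mathcal Tg)_i$. Since $|\Pi g|\le\|g\|_2$ pointwise, Cauchy–Schwarz and (3.2) give
$$
\|\mathbf 1_Sh\|_1\le\big(\sqrt{\nu(S)}+c\big)\|g\|_2^2.\tag{3.4}
$$
If $i,j\notin W$ and $\omega_{ij}>0$, then $|\langle\alpha_i,x_j\rangle|$ is at most $Cs_i$ and also at most $g_ig_j+Cs_j$. Hence
$$
\langle\alpha_i,x_j\rangle^2\le Cs_i\big(g_ig_j+\min\{s_i,s_j\}\big).
$$
Summing over $j$ and using (3.1), we obtain for every $i$
$$
s_i\le Ch_i+\frac C{\nu_i}\sum_j\omega_{ij}\min\{s_i,s_j\}.\tag{3.5}
$$
With $U_t=\{i:s_i>t\}$, estimate (3.2) yields
$$
\sum_{i\in S}\sum_j\omega_{ij}\min\{s_i,s_j\}=\int_0^\infty\langle\mathbf 1_{S\cap U_t},\mathcal T\mathbf 1_{U_t}\rangle_\nu\,dt\le\int_0^\infty(\nu(S)+c)\,\nu(U_t)\,dt=(\nu(S)+c)\|s\|_1 .
$$
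Combining this with (3.4) and (3.5),
$$
\|\mathbf 1_Ss\|_1\le C\big(\sqrt{\nu(S)}+c\big)\big(\|g\|_2^2+\|s\|_1\big).\tag{3.6}
$$

It remains to show that $\|s\|_1\le C\|g\|_2^2$. Let $B_j=x_j\alpha_j^\top$ for $j\in V_2\setminus W$, and $B_j=0$ otherwise. By (3.3), $\Pi B=0$. For $i\in V_1\setminus W$,
$$
H_i'\alpha_i=\frac1{\nu_i}\sum_{j\notin W}\omega_{ij}\big(\langle\alpha_i,x_j\rangle+\langle x_i,\alpha_j\rangle\big)x_j-(\mathcal TB)_ix_i ,
$$
so $s_i\le Ch_i+C\|((\mathcal T-\Pi)B)_i\|_F$. On the other side, (3.5) and (3.2) give $\|\mathbf 1_{V_2}s\|_1\le C\|h\|_1+C\|\mathbf 1_{V_1}s\|_1$. Therefore
$$
\|s\|_1\le C\|g\|_2^2+C\|(\mathcal T-\Pi)B\|_1 .
$$
Take $S=\{i:s_i>\|s\|_1/\sqrt c\}$, so that $\nu(S)\le\sqrt c$. Apply the $L^2$ bound in (3.2) to $\mathbf 1_{V\setminus S}B$. Apply the $L^1$ bound and (3.6) to $\mathbf 1_SB$. This gives
$$
\|(\mathcal T-\Pi)B\|_1\le C\sqrt c\,\|s\|_1+Cc^{1/4}\big(\|g\|_2^2+\|s\|_1\big).
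$$
For small $c$, the terms containing $\|s\|_1$ are absorbed on the left. ∎

*Proof of Theorem 3.1.* Let $Z$ vanish on $\Omega$. Projecting onto the weighted singular subspaces of $M$, write
$$
Z_{ij}=\langle\alpha_i,x_j\rangle+\langle x_i,\alpha_j\rangle+F_{ij},\qquad\text{where }\sum_j\nu_jF_{ij}x_j=0\text{ for all }i\in V.
$$
For any $r\times r$ matrix $Q$, we may add $Qx_i$ to $\alpha_i$ on $V_1$ and subtract $Q^\top x_j$ from $\alpha_j$ on $V_2$ without changing the decomposition. Choose $Q$ so that the second condition in (3.3) holds.

Put $\Phi=\|F\|_\nu$. The usual subgradient inequality for the nuclear norm (see [4]) reads
$$
\|M+Z\|_\nu\ge\|M\|_\nu+\Phi+\Lambda,\qquad\Lambda:=\sum_{i\in V}\nu_i\langle\alpha_i,x_i\rangle.\tag{3.7}
$$
We will show that $|\Lambda|\le\Phi/2$. By (1.1), we can write $F_{ij}=\langle\varphi_i,\varphi_j\rangle$ so that $g_i=\|\varphi_i\|$ satisfies $\|g\|_2^2=2\Phi$. Since $Z$ vanishes on $\Omega$, the first condition in (3.3) holds, and Lemma 3.2 applies.

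On the support of $\omega$, define a symmetric array by $y_{ij}=\langle x_i,x_j\rangle$ if $i,j\notin W$, and $y_{ij}=x_i^\top H_i^{-1}x_j$ if $i\in W$. Let
$$
\xi_i=x_i-\frac1{\nu_i}\sum_j\omega_{ij}y_{ij}x_j .
$$
Expanding the identity $\sum_{V_1\times V_2}\omega_{ij}y_{ij}Z_{ij}=0$ gives
$$
\Lambda=\sum_{i\in V}\nu_i\langle\alpha_i,\xi_i\rangle-\sum_{V_1\times V_2}\omega_{ij}y_{ij}F_{ij}.\tag{3.8}
$$

Consider the first sum. For $i\in W$ we have $\xi_i=0$. For $i\notin W$, condition (d) and the bound $|y_{ij}|\le C/\zeta$ give $\|\xi_i-(I-H_i)x_i\|\le Cc$. The function $H-I=(\mathcal T-\Pi)(xx^\top)$ is bounded by $C$ and has $L^2$ norm at most $Cc$. Thus $\|\xi_i\|\le C$ everywhere, and $\|\xi_i\|\le C\sqrt c$ outside a set $S$ with $\nu(S)\le Cc$. Lemma 3.2, applied to $S$ and to $V$, bounds the first sum by $C\sqrt c\,\Phi$ in absolute value.

For the second sum, the orthogonality of $F$ and condition (a) give
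$$
\Big|\sum_{V_1\times V_2}\omega_{ij}\langle x_i,x_j\rangle F_{ij}\Big|=\Big|\sum_{V_1\times V_2}(\omega_{ij}-\nu_i\nu_j)\langle x_i\otimes\varphi_i,\,x_j\otimes\varphi_j\rangle\Big|\le Cc\,\Phi .
$$
For $i\in W$ we have $\sum_j\omega_{ij}y_{ij}^2=\nu_ix_i^\top H_i^{-1}x_i\le C\nu_i/\zeta$. By Cauchy–Schwarz and (d), the remaining contribution is at most
$$
\sum_{i\in W}\sum_j\omega_{ij}|y_{ij}-\langle x_i,x_j\rangle|\,g_ig_j\le\Big(\frac C\zeta\|g\|_2^2\Big)^{1/2}\Big(c\zeta\|g\|_2^2\Big)^{1/2}\le C\sqrt c\,\Phi .
$$
Hence $|\Lambda|\le C\sqrt c\,\Phi\le\Phi/2$, and (3.7) gives $\|M+Z\|_\nu\ge\|M\|_\nu+\Phi/2$.

Finally, suppose $\Phi=0$. Lemma 3.2 gives $\alpha_i=0$ outside $W$. Then (3.3) and (d) give $H_i\alpha_i=0$ for $i\in W$, so $\alpha=0$ and $Z=0$. ∎

## 4 Expansion at the coupon collector's time

From now on, the samples arrive at the times of a rate-one Poisson process. Let $m(t)$ be their number at time $t$. The counts $A_{ij}(t)$ are then independent Poisson processes of rates $P_{ij}$. We apply Theorem 3.1 with
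$$
\nu_i=\frac{\deg_i(t)}{m(t)},\qquad\omega_{ij}=\frac{\pi_i\pi_j}{P_{ij}}\cdot\frac{A_{ij}(t)}{m(t)}.\tag{4.1}
$$
By (A1), $\sum_j\omega_{ij}\le K\nu_i$. The array $\omega$ is used only in the analysis.

**Theorem 4.1 (Spectral gap for arbitrary marginals).** *Assume (A1). Fix $Q\ge1$ and $c>0$, and let $t_*=t_*(n)$ satisfy*
$$
\sum_{i\in V}e^{-t_*\pi_i}\le Q,\qquad\min_it_*\pi_i\ge1/Q.\tag{4.2}
$$
*With high probability, the following holds for all $t\ge t_*$ simultaneously: $\sum_i|\nu_i-\pi_i|\le c$, and if no vertex is isolated then $\lambda(\omega,\nu)\le c$.*

Hoffman, Kahle, and Paquette [11] established the spectral gap of Erdős–Rényi graphs at the connectivity threshold. For general expected degrees, matrix concentration [6] gives a vanishing second singular value when the minimum expected degree is much larger than $\log n$. Condition (4.2) allows even bounded expected degrees.

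We use (4.2) through two consequences. Jensen's inequality gives $t_*\ge\frac n2\log(n/Q)$. Hölder's inequality gives, for $\kappa\in(0,1]$,
$$
\sum_{U\subseteq V}e^{-\kappa t_*\pi(U)}=\prod_{i\in V}\big(1+e^{-\kappa t_*\pi_i}\big)\le\exp\big(Qn^{1-\kappa}\big).\tag{4.3}
$$
So a coupon collector's bound on single vertices also pays for a union bound over all vertex sets.

**Lemma 4.2 (Small sets expand).** *Assume (A1) and (4.2). For every $\theta\in(0,1)$ there is $\delta>0$ such that the following holds with high probability. For all $t\ge t_*$ and all $U\subseteq V$ with $\pi(U)\le\delta$, the number of samples with both endpoints in $U$ is at most $\theta$ times the number with exactly one endpoint in $U$.*

*Proof.* Fix a nonempty $U$, and put $u=\pi(U)\le\delta$. Fix $t=2^lt_*$ for an integer $l\ge0$. Let $X$ count the samples inside $U$ up to time $2t$. Let $Y$ count those with exactly one endpoint in $U$ up to time $t$. By monotonicity of the counts, it suffices to exclude the events $X>\theta Y$.

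The variables $X$ and $Y$ are independent and Poisson, with $\mathbb EX\le Ktu^2$ and $\mathbb EY\ge tu(1-Ku)$. If $X>\theta Y$, then $X\ge1$ and $u^{(\theta Y-X)/2}\ge1$. Therefore
$$
\begin{aligned}
\mathbb P(X>\theta Y)&\le\mathbb E\big[u^{\theta Y/2}\big]\,\mathbb E\big[u^{-X/2}\mathbf 1_{X\ge1}\big]\\
&\le e^{-tu(1-Ku)(1-u^{\theta/2})}\big(e^{Ktu^{3/2}}-1\big)\\
&\le K\sqrt u\,\log n\cdot\exp\Big(-tu\Big(1-3Ku^{\theta/2}-\frac1{\log n}\Big)\Big).
\end{aligned}
$$
The last step uses $e^y-1\le ye^y$ and $tu\le e^{tu/\log n}\log n$.

Choose $\delta$ with $3K\delta^{\theta/2}\le0.05$. For large $n$, the bound is at most
$$
\begin{cases}Kn^{-1/4}\log n\cdot e^{-(1-2/\log n)tu}&\text{if }u\le n^{-1/2},\\[2pt] K\log n\cdot e^{-0.1\sqrt n}\,e^{-0.8tu}&\text{if }u>n^{-1/2}.\end{cases}
$$
Since $t_*u\ge1/Q$, summing over $l$ costs only a constant factor relative to $l=0$. By (4.3), the sum over $U$ is then at most a constant times
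$$
n^{-1/4}\log n\cdot e^{Qe^2}+\log n\cdot e^{-0.1\sqrt n+Qn^{0.2}},
$$
which tends to zero. ∎

We pass from sets to the operator norm with a converse of the expander mixing lemma. Sharper versions are due to Bilu and Linial [2] and Butler [3]. The following form has a short proof.

**Lemma 4.3 (From discrepancy to spectrum).** *Let $D_{ij}=\omega_{ij}-\nu_i\nu_j$. Suppose that for all $S\subseteq V_1$ and $S'\subseteq V_2$,*
$$
|D(S,S')|\le\min\{\theta\sqrt{ab},\,Ka\},
$$
*where $a\le b$ are the numbers $\nu(S),\nu(S')$ in increasing order. Then $\lambda(\omega,\nu)\le16\sqrt{\theta K}$.*

*Proof.* The kernel $\Psi(y,z)=\min\{y,z\}^{-1/4}\max\{y,z\}^{-3/4}$ decreases in each argument. Taking the geometric mean of the two assumed bounds,
$$
|D(S,S')|\le\sqrt{\theta K}\,ab\,\Psi(a,b)\le\sqrt{\theta K}\int_0^{\nu(S)}\!\!\int_0^{\nu(S')}\Psi .
$$
Let $u,v\ge0$ be functions on $V_1,V_2$, with decreasing rearrangements $u^*,v^*$ relative to $\nu$. Integrating over their level sets gives
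$$
|u^\top Dv|\le\sqrt{\theta K}\iint u^*(y)v^*(z)\Psi(y,z)\,dy\,dz .
$$
Since $\int_0^\infty\Psi(y,z)z^{-1/2}dz=8y^{-1/2}$, Schur's test bounds the double integral by $8\|u\|_2\|v\|_2$. Splitting general $u$ and $v$ into positive and negative parts costs a factor of two. ∎

*Proof of Theorem 4.1.* Fix $\theta\in(0,1)$, and put $\theta'=\theta^2/(2K^2)$. Take $\delta\le\theta'$ from Lemma 4.2 applied with $\theta'$, and put $\gamma=\theta^2\delta/(12K)$. We claim that with high probability, for all $t\ge t_*$, $S\subseteq V_1$, and $S'\subseteq V_2$,
$$
|\nu(S)-\pi(S)|\le\gamma,\qquad|\nu(S')-\pi(S')|\le\gamma,\qquad|\omega(S,S')-\pi(S)\pi(S')|\le\gamma .
$$
Indeed, at a given sample size $m$, Hoeffding's inequality bounds the failure probability by $6\cdot2^ne^{-2\gamma^2m/K^2}$. The sum over $m\ge t_*/2$ tends to zero because $t_*/n\to\infty$. Also $m(t_*)\ge t_*/2$ with high probability.

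We now verify the hypothesis of Lemma 4.3. Both $\omega(S,S')$ and $ab$ lie in $[0,Ka]$, so $|D(S,S')|\le Ka$. This is at most $\theta\sqrt{ab}$ when $a\le(\theta/K)^2b$. In the remaining case it suffices to show that $|D(S,S')|\le\theta^2b/K$.

- If $b>\delta/4$, then $|D(S,S')|\le3\gamma\le\theta^2b/K$.
- If $b\le\delta/4$, then $\pi(S\cup S')\le\delta$. Lemma 4.2 gives $\omega(S,S')\le2K\theta'b=\theta^2b/K$, and $ab\le\theta^2b/K$ as well.

Thus $\lambda(\omega,\nu)\le16\sqrt{\theta K}$ and $\sum_i|\nu_i-\pi_i|\le4\gamma$. Taking $\theta$ small completes the proof. ∎

## 5 Sample optimality of flat solutions

**Theorem 5.1 (Recovery at the spanning time).** *Assume (A1)–(A3). For every $\varepsilon>0$,*
$$
\mathbb P\big(m_{\rm flat}\le(1+\varepsilon)m_\star\big)\to1 .
$$
*If moreover $r=1$ and $|x_i|\ge1/K$ for all $i$, then $m_\star$ is the first sample size with no isolated vertex, and $\mathbb P(m_{\rm flat}=m_\star)\to1$.*

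It remains to verify condition (c) of Theorem 3.1. We show that a neighborhood fails to be well conditioned at almost the same exponential rate at which it fails to span.

The samples incident to $i$ arrive at rate $\pi_i$. Their other endpoints are independent, with law $j\mapsto P_{ij}/\pi_i$. These processes are independent for different vertices on the same side. Define
$$
\beta_i=\min_{w\ne0}\ \sum_{j:\,\langle x_j,w\rangle\ne0}\frac{P_{ij}}{\pi_i},\qquad G_i(t)=\sum_jA_{ij}(t)\,x_jx_j^\top .
$$
For unit $w$ we have $\sum_j\pi_j\langle x_j,w\rangle^2=1$ on each side, so (A1) and (A2) give $K^{-3}\le\beta_i\le1$. With the choice (4.1), we also have $H_i\succeq G_i/(K\deg_i)$.

Consider the vectors $x_j$ that $i$ receives in a time interval of length $\ell/\pi_i$. If they do not span $\mathbb R^r$, then some $a<r$ of them span all the others. By the Mecke formula, the expected number of such $a$-element subsets is at most $e^{-\beta_i\ell}\ell^a/a!$. Summing over $a$, and counting $r$-element subsets in the same way, gives
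$$
\mathbb P(\text{they do not span }\mathbb R^r)\le(1+\ell)^re^{-\beta_i\ell},\tag{5.1}
$$
$$
\mathbb P(\text{some }r\text{ of them have }0<|\det|\le\delta)\le(K\ell)^rp_n(\delta).\tag{5.2}
$$
Any $r$ of the vectors with $|\det|>\delta$ contribute at least $\delta^2(rK^2)^{1-r}I$ to $G_i$.

Call $i$ *$\eta$-sound* at time $t$ if $G_i(t)\succeq\eta\pi_it\,I$ and $\deg_i(t)\le5\pi_it$.

**Lemma 5.2 (Conditioning of neighborhoods).** *For every $\gamma\in(0,1/4]$ there are $\eta,C>0$ such that, for large $n$, all $i\in V$, and all $t>0$,*
$$
\mathbb P(i\text{ fails to be }\eta\text{-sound at some time}\ge t)\le Ce^{-(1-2\gamma)\beta_i\pi_it}.
$$

*Proof.* Choose $\ell$ with $4(1+\ell)^r\le e^{\gamma\ell/K^3}$. By (A3), choose $\delta$ so that the right side of (5.2) is at most $e^{-\ell}$ for large $n$.

Divide time into blocks of length $\ell/\pi_i$. Call a block good if during it $i$ receives $r$ vectors with $|\det|>\delta$. The blocks are independent, and each is bad with probability at most $2(1+\ell)^re^{-\beta_i\ell}$. For $q\ge1$, the probability that fewer than $\gamma q$ of the first $q$ blocks are good is at most
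$$
2^q\big(2(1+\ell)^re^{-\beta_i\ell}\big)^{(1-\gamma)q}\le e^{-(1-2\gamma)\beta_i\ell q}.
$$
The probability that the first $q+1$ blocks contain more than $5\ell q$ samples at $i$ is at most $e^{2\ell q(e-1)-5\ell q}\le e^{-\ell q}$.

Outside these two events, $i$ is $\eta$-sound throughout block $q+1$, with $\eta=\gamma\delta^2(rK^2)^{1-r}/(2\ell)$. Summing over $q\ge\lfloor\pi_it/\ell\rfloor$ proves the claim when $\pi_it\ge\ell$. Enlarging $C$ covers smaller $t$. ∎

*Proof of Theorem 5.1.* Fix $\varepsilon\in(0,1/4)$. Let $\tau$ be the arrival time of sample number $m_\star$. Let $t_*$ be the least $t$ such that
$$
\prod_{i\in V_a}\big(1-e^{-\beta_i\pi_it}\big)\ge\varepsilon\qquad\text{for }a=1,2 .
$$
Each product is an upper bound on $\mathbb P(\tau\le t)$, because every vertex $i$ needs a neighbor outside the hyperplane that defines $\beta_i$. One of the products equals $\varepsilon$ at $t_*$. Hence
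$$
\mathbb P(\tau\le t_*)\le\varepsilon,\qquad\sum_{i\in V}e^{-\beta_i\pi_it_*}\le2\log(1/\varepsilon),\qquad\min_i\pi_it_*\ge\varepsilon.\tag{5.3}
$$
In particular, $t_*$ satisfies (4.2) for a constant $Q$ depending on $\varepsilon$.

Apply Lemma 5.2 with $\gamma$ defined by $(1-2\gamma)(1+\varepsilon)=1+\varepsilon/2$. Call $i$ *rare* if $\pi_it_*\le\ell_1$, where $\ell_1$ is a large constant. By (5.3), the probability that some non-rare vertex fails to be sound after time $(1+\varepsilon)t_*$ is at most
$$
2C\log(1/\varepsilon)\,e^{-\varepsilon\ell_1/(2K^3)}.
$$
Choose $\ell_1$ so that this is at most $\varepsilon$.

Again by (5.3), there are at most $J=2e^{\ell_1}\log(1/\varepsilon)$ rare vertices. By Lemma 5.2, choose $\ell_2$ so that each rare $i$ is sound at all times $t\ge\ell_2/\pi_i$, except with probability $\varepsilon/J$. Then choose $\delta$ so that $(K\ell_2)^rp_n(\delta)\le\varepsilon/J$ for large $n$. By (5.2), outside an event of probability $2\varepsilon$, every rare vertex $i$ has the following two properties.

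- It is sound from time $\ell_2/\pi_i$ on.
- Up to that time it receives at most $5\ell_2$ vectors, and every nonzero determinant formed from them exceeds $\delta$ in absolute value.

For such a vertex, $G_i/\deg_i$ is bounded below by a constant multiple of $I$ from the moment its neighbors span.

We conclude that there is $\eta'>0$, independent of $n$, such that with probability at least $1-4\varepsilon$,
$$
\tau>t_*\qquad\text{and}\qquad H_i\succeq\eta'I\ \text{ for all }i\in V\text{ and all }t\ge(1+\varepsilon)\tau .
$$
Let $c$ be the constant of Theorem 3.1 for $\max\{K,2,1/\eta'\}$. With high probability, Theorem 4.1 supplies condition (a) at all these times. It also supplies condition (b), since $\nu$ is close to $\pi$ and the $x_i$ are bounded. By Theorem 3.1 with $W=\emptyset$ and Lemma 2.1, flat solutions recover $M$ at all times $t\ge(1+\varepsilon)\tau$.

Since $t_*\to\infty$, we have $\sup_{t\ge t_*}|m(t)/t-1|\to0$ in probability. Thus $m_{\rm flat}\le(1+2\varepsilon)m_\star$ with probability at least $1-4\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, the first claim follows.

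If $r=1$ and $|x_i|\ge1/K$, then $H_i\ge K^{-3}$ as soon as $i$ is not isolated. The same argument gives recovery at all times $t\ge\tau$. Lemma 2.1 excludes recovery before $\tau$. ∎

## 6 Flat versus norm-minimal solutions

Throughout this section, $d_1=d_2=d$.

### 6.1 Power-law sampling

Salakhutdinov and Srebro [14] observed that the unweighted nuclear norm can be badly hurt by nonuniform sampling. Combined with Theorem 5.1, this effect gives a polynomially wide range of sample sizes in which flat solutions are exact and norm-minimal solutions are close to zero.

**Theorem 6.1 (Polynomial separation).** *Let $P_{ij}\propto(ij)^{-\sigma}$ for a fixed $\sigma>1$, and let $k\ge2r$. Assume (A2), (A3), and $\max_{ij}|M_{ij}|\le K\|M\|_F/d$. There is a constant $C$ such that, if*
$$
m\ge Cd^\sigma\log d\qquad\text{and}\qquad m=o(d^{2\sigma-1}),
$$
*then with high probability flat solutions recover $M$, while every norm-minimal solution satisfies $\|LR^\top\|_F=o(\|M\|_F)$.*

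*Proof.* Since $\min_i\pi_i\gtrsim d^{-\sigma}$, estimate (5.1) and a union bound give $m_\star=O(d^\sigma\log d)$ with high probability. Theorem 5.1 gives the first claim.

Choose an integer $q=o(d)$ with $m=o(q^{2\sigma-1})$. The expected number of samples with both indices larger than $q$ is $O(mq^{2-2\sigma})=o(q)$. With high probability, therefore, all observed entries lie in a union of at most $2q$ rows and $q$ columns.

Let $X$ agree with $M$ on this union and vanish elsewhere. Then $X$ is an interpolator. It is a sum of two zero-padded submatrices of $M$, each with rank at most $r$ and at most $2qd$ entries. Hence $\operatorname{rank}X\le k$, and every norm-minimal solution satisfies
$$
\|LR^\top\|_F\le\|LR^\top\|_*\le\|X\|_*\le2K\sqrt{2rq/d}\,\|M\|_F .\qquad∎
$$

### 6.2 Uniform sampling

Under uniform sampling, the advantage of flatness comes from the random fluctuations of the degrees. In Lemma 2.2, a row that happens to receive few samples also receives a small weight $\nu_i$, which makes the obstruction less likely.

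We assume that on each side, for all unit vectors $w$ and all $\delta\ge1/\log d$,
$$
\frac1d\,\#\{j:|\langle x_j,w\rangle|\le\delta\}\le K\delta.\tag{6.1}
$$
This holds with high probability for factors whose rows are independent and uniform on a sphere, by uniform convergence of empirical measures over slabs.

**Theorem 6.2 (Second-order separation).** *Let $P$ be uniform, $r\ge2$, and $k\ge r+1$. Assume (A2) and (6.1). There are constants $c_1,C_1>0$ such that, with high probability,*
$$
|m_\star-d\log d|\le C_1d\log\log d,
$$
$$
c_1d\log^{1/2}d\ \le\ m_{\rm flat}-d\log d\ \le\ C_1d\log^{1/2}d,
$$
*and no norm-minimal solution satisfies $LR^\top=M$ at any sample size $m\le d\log d+c_1d\log^{2/3}d$.*

*Proof.* At each deterministic time $t=O(d\log d)$ used below, $|m(t)-t|\le d$ with high probability. We may therefore work in Poisson time.

Condition (6.1) gives $\beta_i\ge1-K/\log d$. It also implies (A3): the absolute determinant is the product of the distances of successive vectors from the span of their predecessors, so $p_n(\delta^r)\le rK\delta$ for fixed $\delta$ and large $d$. The upper bound on $m_\star$ follows from (5.1) with $\ell=\log d+(r+1)\log\log d$. The lower bound is the coupon collector's bound.

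*Upper bound for flat solutions.* Put $t_1=d\log d$ and $t_3=3d\log d$. Theorem 4.1 applies with $t_*=t_1$. Take $\eta$ from Lemma 5.2 with $\gamma=1/40$. With high probability every vertex is sound at all times $t\ge t_3$, so flat solutions recover $M$ at those times. On the same event, all degrees are at most $15\log d$ up to time $t_3$.

To treat earlier times, let
$$
W=\{i:G_i(t_1)\not\succeq\eta\log d\cdot I\}.
$$
The event $i\in W$ is decreasing in the set of samples, and has probability $O(d^{-0.9})$ by Lemma 5.2. For distinct $i,i'$ we have $\mathbb P(i,i'\in W)=O(d^{-1.8})$. For vertices on the same side this is independence. For opposite sides, condition on the absence of samples at $(i,i')$ up to time $t_1$. This can only increase the joint probability, makes the two events independent, and at most doubles the probability of each.

The event that $i$ and $i'$ are within distance two at time $t_3$ is increasing and has probability $O(\log^2d/d)$. The same is true of the event that some position incident to $i$ has been sampled twice by then. By the Harris inequality and a union bound, with high probability no two vertices of $W$ are within distance two, and no vertex of $W$ has a repeated sample.

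Consequently, throughout $[t_1,t_3]$, no sample lies inside $W$, and each $j\notin W$ shares at most one sample with $W$. Each $j\notin W$ also has $\deg_j\ge\eta K^{-2}\log d$. Therefore
$$
H_j\succeq\frac\eta{15}I\qquad\text{and}\qquad\sum_{i\in W}\omega_{ij}\le\frac{K^2}{\eta\log d}\,\nu_j\qquad\text{for }j\notin W .
$$
Let $c$ be the constant of Theorem 3.1 for $\max\{K,2,15/\eta\}$. Condition (d) then holds with $\zeta=K^2/(c\eta\log d)$. It remains to show that $H_i\succeq\zeta I$ for all $i$ after time $t_2=d(\log d+C_2\log^{1/2}d)$, where $C_2$ is a large constant.

Fix $i$ and a unit vector $w$. With $j$ ranging over the opposite side, set
$$
Y_t=\sum_jA_{ij}(t)\Big(2-\frac{\langle x_j,w\rangle^2}\zeta\Big),\qquad\phi=\frac1d\sum_je^{2-\langle x_j,w\rangle^2/\zeta}.
$$
Integrating (6.1) gives $\phi=O(\sqrt\zeta)=O(\log^{-1/2}d)$. The process $\exp(Y_t+(1-\phi)t/d)$ is a positive martingale with mean one. For large $C_2$, the maximal inequality gives
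$$
\mathbb P(Y_t\ge0\text{ for some }t\ge t_2)\le e^{-(1-\phi)t_2/d}\le d^{-1}e^{-\sqrt{\log d}} .
$$
If $Y_t<0$, then $i$ is not isolated and $w^\top H_iw>2\zeta$. Take a union bound over all $i$ and over a $\zeta/(2K^2)$-net of the sphere, which has $O(\log^rd)$ points. This gives $H_i\succeq\zeta I$ for all $i$ and all $t\ge t_2$. Theorem 3.1 and Lemma 2.1 now yield recovery throughout $[t_2,t_3]$.

*A crowded slab.* Both lower bounds use the following observation. Since $r\ge2$, averaging over a uniformly random unit vector shows that there is $c_0>0$ with this property: for each $\delta\in(0,1)$, there are a unit vector $w$ and a set $S'$ of at least $c_0\delta d$ columns with $|\langle x_j,w\rangle|\le\delta$ for all $j\in S'$.

*Lower bound for flat solutions.* Take $\delta=1/(6\sqrt{\log d})$ and $t=d(\log d+\frac{c_0}{12}\log^{1/2}d)$. Let $S$ be the set of rows with no sample outside $S'$ at time $t$. Rows belong to $S$ independently, with a common probability of at least
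$$
e^{-(1-c_0\delta)t/d}\ge d^{-1}\exp\big(\tfrac{c_0}{12}\log^{1/2}d\big).
$$
By Chebyshev's inequality, $|S|\to\infty$ and $|S|^{-1}\sum_{i\in S}x_ix_i^\top\to I$ in probability.

If some vertex is isolated, recovery fails by Lemma 2.1. Otherwise let $(z_i)$ be a $\nu$-frame. Then $z_i=B_ax_i$ on $V_a$, where the matrices $B_1,B_2$ have singular values $1+o(1)$ by Theorem 4.1. Put $w'=B_2^{-\top}w$, so that $\langle z_j,w'\rangle=\langle x_j,w\rangle$ for all columns $j$. Some $i\in S$ has $\langle z_i,w'\rangle^2\ge1/2$, whereas
$$
\sum_{j\in N(i)}\deg_j\,\langle z_j,w'\rangle^2\le\deg_i\cdot15\log d\cdot\delta^2<\frac{\deg_i}2 .
$$
By Lemmas 2.1 and 2.2, flat solutions do not recover $M$ at time $t$.

*Lower bound for norm-minimal solutions.* For a small constant $a>0$, take
$$
q=\lfloor a\log^{2/3}d\rfloor,\qquad\delta=\frac1{2\sqrt q},\qquad\Delta=\log d+\frac q2 .
$$
At least $d/(2K^2)$ rows have $\langle x_i,w\rangle^2\ge1/2$. At time $d\Delta$, a given row has exactly $q$ samples, all in $S'$, with probability at least
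$$
e^{-\Delta}\frac{(c_0\delta\Delta)^q}{q!}\ge e^{-\Delta}\Big(\frac{c_0\Delta}{2q^{3/2}}\Big)^q\ge e^{-\Delta+q}=\frac{e^{q/2}}d .
$$
The rows are independent, so with high probability this happens for some row with $\langle x_i,w\rangle^2\ge1/2$. At time $d\Delta$ and at all earlier times, that row satisfies
$$
\sum_{j\in N(i)}\langle x_j,w\rangle^2\le q\delta^2=\frac14<\langle x_i,w\rangle^2 .
$$
Lemma 2.2 with the uniform weighting completes the proof. ∎

## 7 Conclusion and discussion

In matrix completion, the rescaling that distinguishes flatness from small norm corrects for uneven sampling. It does so whether the unevenness comes from the distribution or from chance. As a result, flat minima reach the identifiability limit to first order for arbitrary row and column frequencies. They outperform norm-minimal solutions by a polynomial factor under power-law sampling, and in the second-order term under uniform sampling.

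Our results are asymptotic, noiseless, and concern global minimizers of the trace. They assume fixed rank and bounded incoherence, which excludes Gaussian factors. It would be interesting to find the optimal dependence of Theorem 3.1 on the rank and the incoherence. Another open question is how far (A1) can be weakened, in particular for sampling distributions that split into weakly connected communities.
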